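# When Does Memory Help in Searching for a Hidden Markov Anomaly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the search for one anomalous process among $M$, of which $K\ge2$ can be probed at a time. The anomaly switches between a normal and an abnormal state according to a hidden Markov chain, and is abnormal a fraction $p$ of the time. When an oracle supplies the state probabilities, temporal correlation is known never to slow the search. We ask whether, without an oracle, the memoryless anomaly is really the hardest one to find.

The answer is governed by the coverage $\kappa=(K-1)/(M-1)$ and has two phase transitions. If $\kappa>1/2$, then for every $p$ some anomaly with memory is strictly harder to find than its memoryless counterpart. If $\kappa\le1/2$, memory strictly helps, for all observation distributions and all correlations, whenever $p$ is below a critical value $p^*$. We prove that $\max\{2/7,1-5\kappa\}\le p^*\le e^{-\kappa}$ and that $p^*=1-\kappa+O(\kappa^{6/5})$. We also show that negative correlation always helps, compute the exact first-order effect of weak memory, and determine the largest slowdown that memory can cause as $p\to1$.

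## I. Introduction

Intrusions, faults and unauthorized transmissions are often intermittent. Two sources that are active equally often may differ in how their activity is arranged: one scatters it at random, and the other concentrates it in bursts. The designer of a monitoring system needs to know which is harder to locate.

We study this question in the model of Citron, Cohen and Zhao [1]. One of $M$ *cells* contains a *target*. A normal cell emits i.i.d. observations with density $f$. The target emits from $f$ or $g$, according to a hidden two-state Markov chain. The searcher probes $K$ cells per step and must name the target quickly and reliably. We keep the distribution of each single observation fixed and vary only the correlation of the chain.

### A. Searching for Anomalies with Memory

The problem belongs to active hypothesis testing (AHT), which began with Chernoff [2]. For i.i.d. observations, Cohen and Zhao [3] found the optimal rate at which evidence can be collected. Fully observed Markov models were treated in [4], and restless ones in [5].

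Hidden Markov anomalies were studied in [1], together with the ADHM algorithm. The analysis there assumes an oracle that reveals the distribution of the hidden state. Under this assumption, [1, Theorem 2] shows that the rate with memory is at least the rate of the memoryless model with the same marginal. This suggests that memory is always a resource for the searcher. To our knowledge, the conditions under which this holds in the actual search problem have not been examined.

### B. Main Results

Memory has two effects. It makes the target easier to confirm, because the target's observations become predictable. It can also make a normal cell harder to clear, because a long quiet record might come from a dormant target. The oracle removes the second effect.

Theorem 1 compares the two effects uniformly over $f$, $g$ and the correlation. Memory is guaranteed to help for some range of $p$ if and only if $K\le(M+1)/2$. For small coverage, the guarantee holds, to first order, exactly when the target's dormant fraction exceeds the coverage. The negative statements apply to every search strategy.

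Theorem 2 gives the derivative of the optimal rate at zero correlation. Theorem 3 shows that against a very persistent anomaly $K$ probes are asymptotically no better than one, and that the resulting slowdown is unbounded.

### C. Other Related Work

The closest work on the effect of correlation concerns one stream and a fixed sample size. Sung, Tong and Poor [6] found a transition at unit signal-to-noise ratio for Gauss–Markov signals, and irregular sampling was treated in [7]. Leong, Dey and Evans [8] studied the error exponent of a two-state chain in noise numerically. Each of these exponents is a single divergence rate. A search combines divergences in both directions, with sampling times chosen adaptively.

Entropy rates of hidden Markov processes have been expanded in limiting regimes in [9], [10]. For finite alphabets, the lower limit in Theorem 3(i) is also a consequence of [10]. Our selection rules resemble the round-robin policies of myopic channel sensing [11]. Recent work on anomaly search addresses other extensions, such as composite hypotheses [12] and asynchronous decisions [13].

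### D. Organization

Section II defines the model. Section III states the results, Section IV gives examples, and Section V concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

Let $2\le K\le M$. Hypothesis $H_m$, with prior $\pi_m>0$, places the target in cell $m$. We write $\mathbf P_m,\mathbf E_m$ for probability and expectation under $H_m$. We assume that $f\ne g$ and that $D(f\|g)$ and $D(g\|f)$ are finite. Logarithms are natural.

The hidden state $X(t)\in\{0,1\}$ is a stationary Markov chain that evolves whether or not it is probed. It moves from $0$ to $1$ with probability $\alpha\in(0,1)$ and from $1$ to $0$ with probability $\beta\in(0,1)$. Given the chain, all observations are independent. The target emits from $g$ in state $1$ and from $f$ in state $0$. All parameters are known. Put
$$p=\frac{\alpha}{\alpha+\beta},\qquad q=1-p,\qquad \lambda=1-\alpha-\beta,\qquad \kappa=\frac{K-1}{M-1}.$$
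We call $p$ the *duty cycle*, $\lambda$ the *correlation* and $\kappa$ the *coverage*.

A strategy $\Gamma=(\phi,\tau,\delta)$ consists of a possibly randomized rule selecting $K$ cells per step, a stopping time and a decision. Its Bayes risk is
$$R(\Gamma)=\sum_m\pi_m\big[\mathbf P_m(\delta\ne m)+c\,\mathbf E_m\tau\big].$$
Let $\underline I$ and $\overline I$ be the lower and upper limits, as $c\to0$, of $c\log(1/c)/\inf_\Gamma R(\Gamma)$. A larger rate means a faster search.

For $x\in[0,1]$ define
$$g_x=(1-x)f+xg,\qquad a(x)=D(g_x\|f),\qquad r(x)=D(f\|g_x),$$
and let $a_0=a(p)$, $r_0=r(p)$. When $\lambda=0$ the target is i.i.d. with density $g_p$. By [3, Theorem 1], both rates then equal
$$I_0=\begin{cases}\max\left\{a_0+\kappa r_0,\ \dfrac{Kr_0}{M-1}\right\},&K<M,\\[4pt] a_0+r_0,&K=M.\end{cases}\tag{1}$$

**Definition 1.** Memory *helps* if $\underline I>I_0$, and *hurts* if $\overline I<I_0$. The *critical duty cycle* $p^*(M,K)$ is the supremum of all $p'\in[0,1)$ such that memory helps for every $p\in(0,p']$, every $f,g$ and every admissible $\lambda\ne0$.

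## III. The Effect of Memory on the Optimal Rate

### A. The Two Phase Transitions

For positive correlation, our guarantee uses the following strategy. Its block lengths and statistics are specified in the proof of Lemma 1.

**Algorithm 1 (Hold and Rotate).**

1. Probe every cell briefly and nominate a candidate.
2. Hold one probe on the candidate. Move the other $K-1$ probes cyclically through the remaining cells, advancing by $K-1$ cells per step.
3. After a fixed time, declare the candidate if the evidence against each alternative is at least $\log(1/c)$. Otherwise start again.

**Theorem 1.**

(i) *If $\lambda<0$, memory helps.*

(ii) *If $\kappa>1/2$, then for every $p$ there are $f,g$ and $\lambda>0$ for which memory hurts.*

(iii) *Let $\kappa\le1/2$. Memory helps for all $f,g$ and all $\lambda\ne0$ under any one of these conditions:*

- (a) $p\le2/7$;
- (b) $p\le1/2$ *and* $\kappa\le1/4$;
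- (c) $p\le1-5\kappa$;
- (d) $p\le1-\kappa-\kappa^{6/5}$ *and* $\kappa\le\kappa_0$, *where $\kappa_0>0$ is an absolute constant.*

(iv) *If $p>e^{-\kappa}$, there are $f,g$ and $\lambda>0$ for which memory hurts.*

*In particular, $p^*=0$ when $K>(M+1)/2$. Otherwise*
$$\max\{2/7,\,1-5\kappa\}\le p^*\le e^{-\kappa},\qquad p^*=1-\kappa+O(\kappa^{6/5}).$$

The proof is given in Appendix C.

The intuition is as follows. For small $\lambda>0$, the gain from the target is of order $\lambda^2$. The loss from a normal cell revisited every $s$ steps is of order $\lambda^s$. All revisits can be spaced by $s\ge2$ exactly when $\kappa\le1/2$, which gives the first transition.

For $\lambda$ near one, the whole clearing term $\kappa r_0$ is lost. The gain is then the mutual information between a state and its observation, which can be as small as $r_0\log(1/p)$. This gives the second transition. The main work is to control everything between these limits, uniformly in $f$ and $g$.

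### B. Weak and Strong Memory

Let $W=pg(Y)/g_p(Y)-p$ with $Y\sim f$. This is the change in the state probability caused by one observation of a normal cell. For independent copies $W_1,\dots,W_{K-1}$, define
$$V=\mathbf E\max\Big\{\sum_{i\in A}W_i:\ A\subseteq\{1,\dots,K-1\},\ |A|\ge2K-M-1\Big\}.\tag{2}$$

**Theorem 2.** *Fix $f,g,p,M,K$, and suppose that $K=M$ or $a_0>r_0/(M-1)$. As $\lambda\downarrow0$, both $\underline I$ and $\overline I$ equal*
$$I_0+\frac{r'(p)\,V}{M-1}\,\lambda+O(\lambda^2).$$
*The coefficient of $\lambda$ is positive if $\kappa\le1/2$ and negative if $K=M$.*

Thus, when all cells are observed, slight persistence hurts for every $f$, $g$ and $p$. The rule attaining Theorem 2 keeps probing the normal cells whose latest observations looked most suspicious, although those observations are pure noise.

**Theorem 3.**

(i) *We have $\overline I\le pD(g\|f)-\log(1-\alpha)$. As $\lambda\uparrow1$ with $f,g,p$ fixed, both $\underline I$ and $\overline I$ tend to $pD(g\|f)$, whatever $K$ is.*

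(ii) *Fix $M,K,p$, and put $\ell=\log(1/q)$ and $\kappa'=\min\{K,M-1\}/(M-1)$. Then*
$$\kappa'\,\frac{\ell-p}{p}\ \le\ \sup_{f,g,\lambda}\frac{I_0}{\overline I}\ \le\ \sup_{f,g,\lambda}\frac{I_0}{\underline I}\ \le\ 1+\kappa'\,\frac{\ell-p}{p-q\ell}.$$
*The largest slowdown is therefore asymptotic to $\kappa'\log(1/q)$ as $p\to1$.*

The proofs are given in Appendices D and E.

### C. Comparison with the Oracle Analysis

In [1], the oracle supplies one state probability $x$, with mean $p$, for use in every cell. Both $a$ and $r$ are convex, so averaging over $x$ increases both terms of the rate.

Without an oracle, each cell has its own state probability, computed from its own observations. For the target it still has mean $p$. For a normal cell it is computed from data that follow $f$, and when $\lambda>0$ it is biased toward dormancy. Convexity then no longer decides the comparison. In cases (ii) and (iv) of Theorem 1, no strategy reaches even $I_0$, so none reaches the oracle rate.

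## IV. Numerical Examples

The values below are evaluations of the formulas above.

**The transition in coverage.** Let $f=\mathrm{Bern}(0.05)$, $g=\mathrm{Bern}(0.95)$, $p=1/2$ and $K=3$. Then $r'(p)=1.62$, and $W$ equals $0.45$ with probability $0.05$ and $-0.45$ otherwise. The coefficient in Theorem 2 is about $+0.018$ for $M=5$ and $-0.195$ for $M=4$.

**A persistent anomaly.** Let $f=\mathrm{Bern}(0.01)$, $g=\mathrm{Bern}(0.2)$, $p=0.9$ and $\lambda=0.99$. Theorem 3 gives $\overline I<0.395$. By (1), $I_0>0.448$ for $(M,K)=(3,2)$, and $I_0>0.527$ for $K=M$. Memory lengthens the asymptotically optimal search by at least 13% and 33%, respectively.

**The experiments in [1].** These use either $\lambda=-0.8$, or $p=1/2$ with $\kappa=1/4$. By parts (i) and (iii)(b) of Theorem 1, all of them lie in the region where memory helps.

## V. Conclusion

The memoryless anomaly is the hardest one to find when the searcher covers at most half of the normal cells and the target is dormant often enough. Above half coverage, or above the duty cycle $e^{-\kappa}$, correlation can delay every strategy.

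The transition in coverage is located exactly. The critical duty cycle is located to first order as $\kappa\to0$. Its exact value for a fixed $\kappa\le1/2$ remains open, and we have not tried to make $\kappa_0$ numerically useful.

## VI. Appendix

### A. Preliminaries

Let $u=g/f-1$, so that $u>-1$ and $\mathbf E_fu=0$. For $0<x<1$, set $\chi(x)=\mathbf E_f[u^2/(1+xu)]\in(0,\infty)$. Differentiation gives
$$a''(x)=\chi(x),\qquad r'(x)=-\mathbf E_f\frac{u}{1+xu}=x\chi(x),\tag{3}$$
with $a(0)=a'(0)=r(0)=0$. By inspection of the integrands,
$$x\chi(x)\text{ is nondecreasing},\qquad(1-x)\chi(x)\text{ is nonincreasing}.\tag{4}$$

Let $\mathbf 1_j(t)$ indicate that cell $j$ is probed at time $t$. Let $x_j(t)$ be the probability under $H_j$ that $X(t)=1$, given the past. Then $x_j(1)=p$ and
$$x_j(t+1)=p+\lambda\big(x_j^+(t)-p\big),\tag{5}$$
where $x^+=x$ if the cell is not probed, and otherwise
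$$x^+=\frac{x(1+u)}{1+xu}=x+\frac{x(1-x)u}{1+xu},\tag{6}$$
with $u$ evaluated at the observation. Every $x_j(t)$ lies between $\alpha$ and $1-\beta$.

Let $S_j(n)$ be the sum of $\log(g_{x_j(t)}/f)$ over the observations of cell $j$ up to time $n$. The likelihood ratio of $H_m$ to $H_j$ is $e^{S_m-S_j}$. Define
$$J_m(t)=a(x_m(t))\mathbf 1_m(t)+\frac1{M-1}\sum_{j\ne m}r(x_j(t))\mathbf 1_j(t).$$
The increments of $S_j$ have bounded conditional absolute means. Hence, if $\mathbf E_m\tau<\infty$,
$$\frac1{M-1}\sum_{j\ne m}\mathbf E_m[S_m(\tau)-S_j(\tau)]=\mathbf E_m\sum_{t\le\tau}J_m(t).\tag{7}$$
Under $H_m$, the conditional drift of $x_m(t)$ is $-(1-\lambda)(x_m(t)-p)$. Therefore $\mathbf E_mx_m(t)=p$, and
$$\Big|\mathbf E_m\sum_{t\le\tau}(x_m(t)-p)\Big|\le\frac1{1-\lambda}.\tag{8}$$

The next lemma converts information bounds into rates. Its arguments are standard: change of measure as in [2], and repeated nomination and verification as in [14], [15].

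**Lemma 1.**

(i) *Suppose that constants $U>0$ and $C$ satisfy $\mathbf E_m\sum_{t\le\tau}J_m(t)\le U\mathbf E_m\tau+C$ for every $m$ and every strategy with $\mathbf E_m\tau<\infty$. Then $\overline I\le U$.*

(ii) *For every selection rule, $\underline I\ge\limsup_n A_n/n$, where $A_n=\mathbf E_1\sum_{t\le n}J_1(t)$.*

*Proof.* (i) Otherwise there are $U'>U$ and, along a sequence $c\to0$, strategies with risk at most $c\log(1/c)/U'$. Their error probabilities are $O(c\log(1/c))$ under every hypothesis. Data processing applied to the event $\{\delta=m\}$ shows that each expectation on the left of (7) is at least $(1-o(1))\log(1/c)$. Thus $\mathbf E_m\tau\ge(1-o(1))\log(1/c)/U$ for all $m$, a contradiction.

(ii) We may assume that the upper limit is positive. Fix a large $n$, and put $d=\lceil\sqrt n\rceil$ and $\epsilon=|\lambda|^d/\min\{p,q\}$.

A *block* for candidate $m$ consists of $d$ steps whose observations are discarded, followed by $n$ steps of the given rule, restarted with all beliefs equal to $p$. Cell $m$ takes the role of cell 1, and the other cells are relabeled uniformly at random. Let $Z_j$ be the value of $S_m-S_j$ over these $n$ steps.

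From a stationary start, $\mathbf E_je^{Z_j}=1$, $\mathbf E_mZ_j=A_n$ and $\mathbf E_m|Z_j|\le Cn$. Given the past of the block, the actual law of the starting state has density in $[1-\epsilon,1+\epsilon]$ with respect to the stationary law. Hence
$$\mathbf E_j[e^{Z_j-\epsilon}\mid\text{past}]\le1,\qquad \mathbf E_m[Z_j-\epsilon\mid\text{past}]\ge A_n-(Cn+1)\epsilon=:A_n'+1.$$
Take $n$ with $A_n'>0$.

A *round* first probes each cell for $\lceil\sqrt{\log(1/c)}\rceil$ consecutive steps. It nominates the cell with the most of these observations in $\{g>f\}$. By the ergodic theorem, the nominee is the target with probability $1-o(1)$. The round then runs $\lceil\log(1/c)/A_n'\rceil$ blocks. It accepts the nominee if, for every alternative $j$, the values $Z_j-\epsilon$ sum to at least $\log(1/c)$.

By Markov's inequality, a wrong nominee is accepted with probability at most $c$. By the weak law for uniformly integrable martingale differences, a correct nominee is accepted with probability $1-o(1)$. These estimates are uniform in the past, which enters only through the two-valued hidden state.

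Repeating rounds until acceptance gives error probability $O(c)$ and expected duration $(1+o(1))(n+d)\log(1/c)/A_n'$. So $\underline I\ge A_n'/(n+d)$. Let $n\to\infty$ along a subsequence attaining the upper limit. ∎

### B. The Gain and the Loss

In this subsection $0<\lambda<1$. Extend the target's observations $Y(t)$ to a stationary process on $\mathbb Z$. Let $x$ and $x^+$ be the probabilities of $X(0)=1$ given $\{Y(t):t<0\}$ and $\{Y(t):t\le0\}$, respectively. Then $p+\lambda(x^+-p)$ has the same law as $x$. Define the *gain* $G$ and three auxiliary quantities:
$$G=\mathbf Ea(x)-a_0,\qquad v=\frac{\operatorname{Var}x}{pq},\qquad \eta=pq\chi(p),\qquad \zeta=\frac{\eta\lambda^2}{1-\lambda^2}.$$
If the target is always probed, martingale convergence gives $\mathbf E_ma(x_m(t))\to a_0+G$.

We use the functions
$$h(y)=y\log y-y+1,\qquad \omega(y)=\frac{-\log(1-y)-y}{y^2}=\frac12+\frac y3+\frac{y^2}4+\cdots.$$
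The ratio
$$\frac{h(1+y)}{y^2}=\int_0^1\frac{1-\sigma}{1+\sigma y}\,d\sigma\tag{9}$$
decreases on $[-1,\infty)$. It equals $1$ at $y=-1$ and $1/2$ at $y=0$.

**Lemma 2.** *We have*
$$v\ge\zeta(1-v)^2,\tag{10}$$
$$G\ge\eta v\min\{p\omega(q),q\omega(p)\},\qquad G\ge r_0vq\,\omega(q),\qquad r_0\ge\eta p\,\omega(p).\tag{11}$$
*Moreover, for $0<\epsilon\le p$,*
$$G\ge qr_0\,h(\epsilon/p)\left[1-\epsilon-\frac{8(1-\lambda)\log^2(1+1/q)}{\epsilon^3r_0}\right].\tag{12}$$

*Proof.* **Step 1: comparison with linear prediction.** Put
$$\xi=\frac{X(0)-p}{\sqrt{pq}},\qquad \mu=\frac{x-p}{\sqrt{pq}},\qquad \psi=\frac{\sqrt{pq}\,u}{1+pu},$$
with $\psi$ evaluated at $Y(0)$. Given $\xi$ and the past, $Y(0)$ has density $g_p(1+\xi\psi)$. Hence $\mathbf E[\psi\mid\xi,\text{past}]=\eta\xi$ and $\mathbf E\psi^2=\eta$.

The variable $\psi-\eta\mu$ is orthogonal to $\mu$, has second moment at most $\eta$, and has inner product $\eta(1-v)$ with $\xi$. The conditional mean of $\xi$ given $\{Y(t):t\le0\}$ has second moment $v/\lambda^2$. Projecting it onto $\mu$ and $\psi-\eta\mu$ gives $v/\lambda^2\ge v+\eta(1-v)^2$. This is (10). In particular, $v>0$.

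**Step 2: pointwise bounds.** Since $\mathbf Ex=p$, we have $G=\mathbf EB(x)$, where $B(y)=\int_p^y(y-t)\chi(t)\,dt$. By (4),
$$B(y)\ge p^2\chi(p)\,h\Big(\frac yp\Big)\ \ (y\ge p),\qquad B(y)\ge q^2\chi(p)\,h\Big(\frac{1-y}q\Big)\ \ (y\le p).\tag{13}$$
We also claim that
$$B(y)\ge r_0\,h(y/p)\qquad(0\le y\le1).\tag{14}$$
For $y\ge p$, this follows from (13) and $r_0\le pr'(p)=p^2\chi(p)$. For $y\le p$, write $B(y)=\int_0^p(1-y/t)_+\,r'(t)\,dt$. Both factors are nondecreasing in $t$, so Chebyshev's integral inequality gives (14).

By the monotonicity of (9), for $0\le y\le1$,
$$h\Big(\frac yp\Big)\ge\frac{\omega(q)}p(y-p)^2,\qquad h\Big(\frac{1-y}q\Big)\ge\frac{\omega(p)}q(y-p)^2.$$
Substituting into (13) and (14) and taking expectations gives the first two bounds of (11). The third is (13) at $y=0$, since $B(0)=r_0$.

**Step 3: recognizing dormancy.** Let $z=1-x$, $z^+=1-x^+$ and $F(z)=(z+q)\log(z+q)$. Put $b=z/(z+q)$ and $\Delta=z^+/z-1=f/g_x-1$. By (9), $h(1+b\Delta)\ge\frac12b^2h(1+\Delta)$. Also $\mathbf E[\Delta\mid z]=0$ and $\mathbf E[h(1+\Delta)\mid z]=r(x)$. Therefore
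$$\mathbf E[F(z^+)-F(z)]=\mathbf E[(z+q)h(1+b\Delta)]\ge\mathbf E\frac{z^2r(x)}{2(z+q)}.$$
On the other hand, $q+\lambda(z^+-q)$ has the law of $z$. By convexity,
$$\mathbf E[F(z^+)-F(z)]\le(1-\lambda)\mathbf E[(z^+-q)F'(z^+)]\le(1-\lambda)q\log(1+1/q).$$
The last step uses $\mathbf E(z^+-q)_+=\mathbf E(z^+-q)_-\le q$ and the fact that $F'$ varies by $\log(1+1/q)$ on $[0,1]$.

By (4), $r(y)/(y^2\omega(y))$ is nonincreasing, since it is the average of $(1-t)\chi(t)$ over $[0,y]$ with weight $t/(1-t)$. Thus $r(\epsilon)\ge r_0\epsilon^2/(2\log(1/q))$. On the event $\mathcal E=\{\epsilon q\le z\le1-\epsilon\}$ we have $b\ge\epsilon/2$ and $r(x)\ge r(\epsilon)$. Combining these estimates,
$$\mathbf E[z;\mathcal E]\le\frac{8q(1-\lambda)\log^2(1+1/q)}{\epsilon^3r_0}.$$
Since $\mathbf Ez=q$ and $\mathbf E[z;z<\epsilon q]\le\epsilon q$, the probability $\mathbf P(x<\epsilon)$ is at least $q$ times the bracket in (12). Now apply (14), noting that $h$ is nonnegative and decreases on $[0,1]$. ∎

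We turn to the normal cells. Suppose that $\kappa\le1/2$, and let $s=\lfloor1/\kappa\rfloor\ge2$. For times $T=\{t_1<\dots<t_n\}$, let $Q_T$ be the joint density of the target's observations at $T$. Define the *loss*
$$L=\sup_T\Big[r_0-\frac1nD(f^{\otimes n}\|Q_T)\Big],$$
over all nonempty finite $T$ with gaps at least $s$. Clearly $L\le r_0$.

Under the selection rule of Algorithm 1, successive visits to each normal cell are at least $s$ steps apart. The chain rule and Lemma 1(ii) give
$$\underline I\ge a_0+\kappa r_0+G-\kappa L.\tag{15}$$

**Lemma 3.** *Let $\rho=p/q$ and $k=s\log(1/\lambda)$. There is $w\in[0,1)$ such that*
$$L\le\eta\rho w,\qquad w\le\frac{2\zeta}s(1-w)(1+\rho w).\tag{16}$$
*Moreover,*
$$L\le\eta+4r_0^2/k.\tag{17}$$

*Proof.* **Step 1: an annealed bound.** By Jensen's inequality,
$$nr_0-D(f^{\otimes n}\|Q_T)\le\log\mathbf E_f\frac{Q_T}{g_p^{\otimes n}}=\log\mathbf E\prod_{i=1}^n\theta_{X(t_i)},$$
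where $\theta_0=\int f^2/g_p=1+\eta\rho$ and $\theta_1=\int fg/g_p=1-\eta>0$.

Weight the law of the chain by the first $i-1$ factors, and write $p(1-w_i)$ for the resulting probability of $X(t_i)=1$. The $i$th factor multiplies the expectation by $1+\eta\rho w_i$. Further, $w_1=0$ and
$$w_{i+1}=\lambda^{t_{i+1}-t_i}\Phi(w_i),\qquad \Phi(y)=1-\frac{(1-y)(1-\eta)}{1+\eta\rho y}.$$
The map $\Phi:[0,1]\to[0,1]$ is continuous and increasing. Let $w$ be a fixed point of $\lambda^s\Phi$. By induction $w_i\le w$, so $L\le\log(1+\eta\rho w)\le\eta\rho w$. Finally,
$$(\lambda^{-s}-1)w=\Phi(w)-w\le\eta(1-w)(1+\rho w).$$
Bernoulli's inequality $\lambda^{-s}-1\ge\frac s2(\lambda^{-2}-1)$ completes (16).

**Step 2: a drift bound.** Let $x_i$ be the belief at time $t_i$ when the observations follow $f$. Then $D(f^{\otimes n}\|Q_T)=\sum_i\mathbf Er(x_i)$. We may assume that this sum is at most $nr_0$.

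Put $y_i=(1-x_i)/q$, $y_i^+=(1-x_i^+)/q$ and $\Psi(y)=\log y+1/y-1\ge0$. Since $y_i^+=y_i/(1+x_iu)$,
$$\mathbf E\Psi(y_i^+)=\mathbf E\Psi(y_i)+\mathbf Er(x_i).$$
The path $y(\sigma)=1+e^\sigma(y_{i+1}-1)$ starts at $y_{i+1}$ and reaches $y_i^+$ at $\sigma=(t_{i+1}-t_i)\log(1/\lambda)\ge k$. Along it, $d\Psi/d\sigma=(1-1/y)^2$ is nondecreasing. Hence
$$\Psi(y_i^+)-\Psi(y_{i+1})\ge k(1-1/y_{i+1})^2.$$
Summing and using $y_1=1$ gives $k\sum_i\mathbf E(1-1/y_i)^2\le nr_0$. So $\frac1n\sum_i\mathbf P(y_i>2)\le4r_0/k$.

If $y_i\le2$, convexity gives $r(x_i)\ge r_0-qr'(p)=r_0-\eta$. Otherwise $r(x_i)\ge0$. This proves (17). ∎

### C. Proof of Theorem 1

Steps 2 and 7 use Theorems 2 and 3, whose proofs do not depend on Theorem 1.

**Step 1: part (i).** Let $\lambda<0$, and probe a normal cell at every step. By (3), (5) and (6), its belief satisfies
$$\mathbf E[x(t+1)-p]=\lambda\,\mathbf E[x(t)-p]+|\lambda|\,\mathbf E\big[x(t)^2(1-x(t))\chi(x(t))\big].$$
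The beliefs stay in a compact subset of $(0,1)$, so the last term is bounded away from zero. Averaging over $t$ gives $\liminf_n\frac1n\sum_{t\le n}\mathbf Ex(t)>p$. Since $r$ is convex and strictly increasing, $\liminf_n\frac1n\sum_{t\le n}\mathbf Er(x(t))>r_0$. For the target, $\mathbf E_ma(x_m(t))\ge a_0$ by Jensen's inequality.

By Lemma 1(ii), probing the target and $K-1$ fixed other cells gives $\underline I>a_0+\kappa r_0$. If $K<M$, probing $K$ fixed normal cells gives $\underline I>Kr_0/(M-1)$. Thus $\underline I>I_0$.

**Step 2: part (ii).** Here $2K-M-1\ge1$. Take $f=\mathrm{Bern}(\epsilon)$ and $g=\mathrm{Bern}(1/2)$. As $\epsilon\to0$, $a_0\to\infty$ while $r_0$ stays bounded, so Theorem 2 applies. The bounded variable $W$ tends in probability to $-pq/(2-p)$. Hence $V\to-(2K-M-1)pq/(2-p)<0$. Fix a small $\epsilon$, and then take $\lambda>0$ small.

**Step 3: reduction for part (iii).** By part (i), we may assume $\lambda>0$. Each of (a)–(d) implies $q\ge\kappa\ge1/(M-1)$.

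For $y\ge q$, comparing second derivatives gives $y-1-\log y\le h(y)/q$. Setting $y=1+pu$ and averaging under $f$ yields $r_0\le a_0/q\le(M-1)a_0$. Therefore $I_0=a_0+\kappa r_0$.

By (15), it remains to show that $G>\kappa L$. By (11) and (16), either of the following suffices:
$$\kappa w<vq\min\{\omega(q),\,q\omega(p)/p\},\tag{18}$$
$$\kappa L/r_0<vq\,\omega(q).\tag{19}$$

**Step 4: conditions (a) and (b).** We claim that $w\le3v/2$. Otherwise $v<2w/3$, and (10) gives $\zeta<(2w/3)/(1-2w/3)^2$. Then (16) implies
$$\frac32\Big(1-\frac{2w}3\Big)^2<\frac2s(1-w)(1+\rho w).$$
Under (a), $s\ge2$ and $\rho\le2/5$, so $\frac12-\frac75w+\frac{16}{15}w^2<0$. Under (b), $s\ge4$ and $\rho\le1$, so $1-2w+\frac76w^2<0$. Both quadratics have negative discriminant, which proves the claim.

The power series shows that $(1-y)\omega(y)$ decreases. Since $p\le q$, the minimum in (18) is $\omega(q)$. The function $q\omega(q)$ increases. At $q=5/7$ it equals $\frac75\log\frac72-1>\frac34$, and at $q=1/2$ it equals $2\log2-1>\frac38$. In both cases $q\omega(q)>3\kappa/2$, so (18) holds.

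**Step 5: condition (c).** Now $\kappa\le q/5$ and $qs\ge q(1/\kappa-1)\ge4$. If $v\ge2/5$, then (19) follows from $L\le r_0$ and $\omega(q)>1/2$.

If $v<2/5$, then (10) gives $\zeta\le25v/9<10/9$. By (16),
$$w\le\frac{2\zeta}{qs}(q+w).\tag{20}$$
Hence $w\le\frac98\zeta q\le\frac{25}8qv$, and $\kappa w\le\frac58q^2v$. Since $\omega(y)/y\ge5/6$ on $(0,1)$, the right side of (18) is at least $\frac56q^2v$. So (18) holds.

**Step 6: condition (d).** By Step 5, we may assume $\kappa+\kappa^{6/5}\le q\le5\kappa$. For small $\kappa$ we then have $qs\ge1$ and $s\ge1/(2\kappa)$. Also $\omega(p)\to\infty$ as $\kappa\to0$. All estimates below are uniform in $f,g,\lambda$ and $q$.

*Case 1: $v\le1/8$.* Then $\zeta\le64v/49<1/4$, and (20) gives $w\le4\zeta q\le6qv$. Thus $\kappa w\le6q^2v$. This implies (18) once $q<1/12$ and $\omega(p)>6$.

*Case 2: $v>1/8$ and $r_0\le k/100$.* By (17) and (11), for small $\kappa$,
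$$\frac L{r_0}\le\frac1{p\,\omega(p)}+\frac1{25}<\frac1{16}<v\,\omega(q).$$
Since $\kappa\le q$, (19) holds.

*Case 3: $r_0>k/100$.* Since $k\ge s(1-\lambda)$, we have $(1-\lambda)/r_0\le100/s\le200\kappa$. Apply (12) with $\epsilon=\kappa^{1/4}$:
$$G\ge\kappa r_0\,(1+\kappa^{1/5})\big[1-O\big(\kappa^{1/4}\log^2(1/\kappa)\big)\big].$$
For small $\kappa$ this exceeds $\kappa r_0\ge\kappa L$. Part (iii) is proved.

**Step 7: part (iv).** Take $f=\mathrm{Bern}(\epsilon')$ and $g=\mathrm{Bern}(\epsilon)$. With $H$ the binary entropy,
$$pD(g\|f)-a_0=H(p\epsilon+q\epsilon')-pH(\epsilon)-qH(\epsilon').$$
As $\epsilon'\to0$, this tends to $p\epsilon\log(1/p)+O(\epsilon^2)$, while $r_0$ tends to $p\epsilon+O(\epsilon^2)$. If $\log(1/p)<\kappa$, we can therefore fix $\epsilon,\epsilon'>0$ with $pD(g\|f)<a_0+\kappa r_0\le I_0$. By Theorem 3(i), memory hurts for $\lambda$ near one.

The statements about $p^*$ follow, since $e^{-\kappa}=1-\kappa+O(\kappa^2)$. ∎

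### D. Proof of Theorem 2

**Step 1: expansion.** By (5), $|x_j(t)-p|\le\lambda$. The derivative of (6) in $x$ is $x^+(1-x^+)/(x(1-x))$, which is bounded near $p$ uniformly in the observation. So for each normal cell,
$$r(x_j(t+1))=r_0+\lambda r'(p)W_j(t)\mathbf 1_j(t)+O(\lambda^2),\tag{21}$$
where $W_j(t)$ is $W$ evaluated at that cell's observation. The error bound is deterministic.

**Step 2: achievability.** Probe the target at every step. After each step, retain the set $A$ of probed normal cells that attains the maximum in (2). Move the other $K-1-|A|$ probes to cells that were not just probed. There are $M-K$ such cells, which suffices because $|A|\ge2K-M-1$. Now (21), the bound $\mathbf E_ma(x_m(t))\ge a_0$ and Lemma 1(ii) give the lower bound.

**Step 3: converse.** Consider any strategy under $H_m$. Put $e(t)=1-\mathbf 1_m(t)$ and $\gamma=a_0-r_0/(M-1)$. If $e(t)=0$, let $V(t)$ be the maximum in (2) for the normal cells probed at time $t$. Otherwise let $V(t)=V$. Then $V(t)$ is bounded and has conditional mean $V$ given the past.

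If $e(t)=e(t+1)=0$, at least $2K-M-1$ normal cells are probed at both times, so their values $W_j(t)$ sum to at most $V(t)$. In every case, $J_m(t+1)=I_0-\gamma e(t+1)+O(\lambda)$. Together with (21), these facts give, for a constant $C$,
$$\begin{aligned}J_m(t+1)\le{}&I_0+a'(p)\big(x_m(t+1)-p\big)+\frac{\lambda r'(p)V(t)}{M-1}+C\lambda^2\\&+C\lambda\big(e(t)+e(t+1)\big)-\gamma e(t+1).\end{aligned}$$

Sum over $t<\tau$. The second line vanishes if $K=M$. Otherwise its sum is at most $C\lambda$, once $2C\lambda\le\gamma$. By (8) and optional stopping,
$$\mathbf E_m\sum_{t\le\tau}J_m(t)\le\Big(I_0+\frac{\lambda r'(p)V}{M-1}+C\lambda^2\Big)\mathbf E_m\tau+O(1).$$
Lemma 1(i) gives the upper bound.

**Step 4: signs.** If $\kappa\le1/2$, the set $A$ is unconstrained, so $V=(K-1)\mathbf E\max\{W,0\}>0$. If $K=M$, then $V=(M-1)\mathbf EW=-(M-1)p^2q\chi(p)<0$. ∎

### E. Proof of Theorem 3

**Step 1: part (i).** Convexity gives $a(x)\le xD(g\|f)$. By (8),
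$$\mathbf E_mS_m(\tau)\le pD(g\|f)\,\mathbf E_m\tau+O(1).$$
Next, $e^{S_j(n)}$ is the average over hidden paths of the likelihood ratio of cell $j$'s observations against $f$. The all-zero path contributes $q(1-\alpha)^{n-1}$. Thus
$$-S_j(\tau)\le-\tau\log(1-\alpha)-\log q.$$
Equation (7) and Lemma 1(i) give the upper bound.

Now let $\lambda\uparrow1$. Then $\alpha=p(1-\lambda)\to0$ and $\zeta\to\infty$, so $v\to1$ by (10). The stationary belief satisfies $\mathbf Ex=p$ and $\mathbf E[x(1-x)]=pq(1-v)\to0$. It therefore converges in law to $\mathrm{Bern}(p)$. Probing the target at every step gives $\underline I\ge\mathbf Ea(x)\to pD(g\|f)$.

**Step 2: part (ii), upper bound.** Probing the target at every step gives $\underline I\ge a_0$ for all $\lambda$. By (1), $\kappa'r_0\le I_0\le a_0+\kappa'r_0$. By (3),
$$r_0=\int_0^pt\chi(t)\,dt,\qquad a_0=\int_0^p(p-t)\chi(t)\,dt.$$
Apply Chebyshev's integral inequality with weight $(p-t)/(1-t)$ to the increasing function $t/(p-t)$ and the nonincreasing function $(1-t)\chi(t)$. This gives
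$$\frac{r_0}{a_0}\le\frac{\int_0^pt/(1-t)\,dt}{\int_0^p(p-t)/(1-t)\,dt}=\frac{\ell-p}{p-q\ell}.$$

**Step 3: part (ii), lower bound.** By part (i), $\sup_\lambda I_0/\overline I\ge\kappa'r_0/(pD(g\|f))$. Take $f=\mathrm{Bern}(\epsilon)$ and $g=\mathrm{Bern}(\epsilon')$. Let $\epsilon'\to0$ and then $\epsilon\to0$. Then $D(g\|f)/\epsilon\to1$ and $r_0/\epsilon\to\ell-p$, which gives the bound. ∎

## References

[1] L. Citron, K. Cohen, and Q. Zhao, "Searching for a hidden Markov anomaly over multiple processes," arXiv:2506.17108, 2025.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[3] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1403.1023.

[4] S. Nitinawarat and V. V. Veeravalli, "Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost," *Sequential Analysis*, vol. 34, 2015.

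[5] P. N. Karthik and R. Sundaresan, "Detecting an odd restless Markov arm with a trembling hand," arXiv:2005.06255, 2020.

[6] Y. Sung, L. Tong, and H. V. Poor, "Neyman–Pearson detection of Gauss–Markov signals in noise: Closed-form error exponent and properties," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[7] W. Hachem, E. Moulines, and F. Roueff, "Error exponents for Neyman–Pearson detection of a continuous-time Gaussian Markov process from noisy irregular samples," arXiv:0909.4484, 2009.

[8] A. S. Leong, S. Dey, and J. S. Evans, "Error exponents for Neyman–Pearson detection of Markov chains in noise," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[9] O. Zuk, E. Domany, I. Kanter, and M. Aizenman, "Taylor series expansions for the entropy rate of hidden Markov processes," arXiv:cs/0510005, 2005.

[10] Y. Peres and A. Quas, "Entropy rate for hidden Markov chains with rare transitions," arXiv:1012.2086, 2010.

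[11] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[12] A. Tsopelakos, G. Fellouris, and O. Milenkovic, "Sequential anomaly identification with sampling constraints for composite hypotheses," arXiv:2611.10921, 2026.

[13] Y. Xing and G. Fellouris, "Active sequential signal detection with asynchronous decisions," arXiv:2604.04755, 2026.

[14] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, vol. 34, 1963.

[15] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.
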